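# CHOOSING OUTPUT CODES BEFORE SEEING THE DATA: A FOURTH-ROOT LAW UNDER SHARED BOTTLENECKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When coded class labels are regressed on a shared rank-$r$ representation, the code decides which feature directions are kept. Candidate codes are nevertheless usually drawn without looking at the data. We determine what such codes can guarantee in the spherical affine model, measured as a fraction of the Bayes improvement over guessing. With $C$ classes, every fixed code, including one-hot coding, retains at most about $(r/C)^{1/2}$ on some problem. Randomization changes the exponent. For $r\ge2$, the best possible guarantee for a random pool of $T$ binary codes has order $(Tr\log(2r)/C)^{1/4}$ whenever $Tr\le C^{1-\varepsilon}$. Balanced codes of the minimum length $C-1$ attain this rate, and real-valued codes of any length cannot improve it. Rank one is exceptional: the optimal guarantee of a single random code has order $C^{-1/4}$ for real codes, but $C^{-3/8}$ for binary codes. The upper and lower bounds match up to constant factors.

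## 1 INTRODUCTION

Anonymous (2027) showed that output codes with the same expressive power can select different subspaces under a low-rank bottleneck, and expressed the resulting risk through Gaussian width. The experiments in that paper fix a pool of 32 random binary codes in advance and use the data to choose one. Their Table 2 shows that much of the benefit needs no selection. On Fashion-MNIST with 3,000 labels, one-hot regression has 32.35% error and the selected code has 20.96%, but an *unselected* member of the pool already has 23.78%.

A random code contains no information about the task. It weights the class contrasts unevenly and arbitrarily, whereas one-hot coding weights them equally. Equal weighting might seem the safest choice when nothing is known. We therefore ask: *how much class information can codes drawn before seeing the problem be guaranteed to preserve, and can they guarantee more than one-hot coding?*

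Our contributions are the following.

**The optimal guarantee for a pool of random codes.** For $r\ge2$ and $Tr\le C^{1-\varepsilon}$, the minimax retained fraction has order $(Tr\log(2r)/C)^{1/4}$, with no dependence on the feature dimension (Theorem 2). Even one random code, with no selection, has a polynomially better guarantee than every fixed code (Proposition 1).

**Optimal codes of minimum length.** The rate is attained by balanced binary codes with full centered span and exactly $C-1$ bits. The construction uses a lemma that restores full span to any balanced sign matrix of that size by a bounded perturbation (Lemma 3).

**A different exponent at rank one.** For $r=1$, a single random binary code has optimal guarantee of order $C^{-3/8}$ (Theorem 4). This lies strictly between the guarantees of fixed codes and of random real codes.

### 1.1 Related work

**Output codes and random assignments.** Random codes and random assignments of codewords are classical (Dietterich & Bakiri, 1995; Allwein et al., 2000). Daniely et al. (2012) show that random assignments can cause large approximation error when the bits are predicted by halfspaces. Evron et al. (2023) show empirically that assignments change the difficulty of the binary tasks. In our setting all codes express the same score functions, and only the selected subspace varies. The closest result is in Appendix H.1 of Anonymous (2027), an example in which one-hot coding retains an $O(C^{-1/2})$ fraction at rank one. We know of no earlier minimax bound for random codes under a bottleneck.

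**Dimension reduction and sketching.** Loog et al. (2001) reweight class pairs in discriminant analysis, using the data to set the weights. Cannings & Samworth (2017) select among random projections of the features. Our randomness acts on the labels, as in randomized range finding (Halko et al., 2011). The usual range-finding bounds control the residual matrix, and do not by themselves bound the retained width when most of the signal is discarded. Our proofs borrow subsampling at geometric rates from Indyk & Woodruff (2005), signed hashing from Charikar et al. (2002), and leave-one-out resolvent identities from random matrix theory.

## 2 PROBLEM FORMULATION

**Model and codes.** We use the model of Anonymous (2027). Let $C=2N\ge4$ and $1\le r\le C-1$. The input $U$ is uniform on $\sqrt d\,\mathbb S^{d-1}$, where $d\ge r$, and
$$\Pr(Y=c\mid U)=1/C+a_c^\top U .$$
The signal matrix $A=[a_1,\dots,a_C]$ is nonzero and satisfies $A\mathbf 1=0$.

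A *real code* is a matrix $M\in\mathbb R^{C\times n}$ with $M^\top\mathbf 1=0$ and rank $C-1$. It is *binary* if its entries are $\pm1$. One-hot regression corresponds to the centering matrix $H_C=I-\mathbf 1\mathbf 1^\top/C$.

**The retained fraction.** Let $P_M$ project onto a leading $r$-dimensional left singular subspace of $AM$. Write $w(A)=\mathbb E\max_c\langle G,a_c\rangle$, where $G$ is standard Gaussian. By Proposition 1 and Theorem 2 of Anonymous (2027), rank-$r$ squared-loss training has classification risk
$$R(M,r)=1-1/C-\kappa_d\,w(P_MA),$$
where $\kappa_d>0$ depends only on $d$. The Bayes risk $R^*$ is given by the same formula with $w(A)$. The retained fraction of the Bayes improvement is therefore
$$\rho(M,A)=\frac{1-1/C-R(M,r)}{1-1/C-R^*}=\frac{w(P_MA)}{w(A)} .$$
All our bounds hold however singular-value ties are broken.

The last ratio is unchanged by rescaling $A$ or replacing it by $AH_C$. In examples we may therefore ignore both centering and the scaling needed for valid probabilities.

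**Codes drawn in advance.** Define
$$\mathrm{Val}(C,r,T)=\sup_{\text{law of }(M_1,\dots,M_T)}\ \inf_{d,\,A}\ \mathbb E\max_{t\le T}\rho(M_t,A).$$
The subscripts $\mathrm{bin}$ and $\mathbb R$ indicate binary and real codes, of any length. The problem may depend on the law of the pool but not on its realization. The case $T=1$ involves no selection.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A *dyadic* integer is a power of two, including 1.

## 3 RANDOM CODES OBEY A FOURTH-ROOT LAW

As a baseline, we adapt the one-hot example of Anonymous (2027) to an arbitrary fixed code.

**Proposition 1.** *For every real code $M$ there is a signal $A$ with $\rho(M,A)\lesssim\sqrt{r\log C/C}$.*

*Proof.* See Appendix A.2. □

For one-hot, Hadamard and whitened codes, $MM^\top$ is a multiple of $H_C$. Permuting their rows leaves the selected subspace unchanged, so random assignment cannot help them. It does help suitably uneven codes.

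**Theorem 2 (Fourth-root law).** *Let $r\ge2$, $T\ge1$, and $\gamma=(Tr\log(2r)/C)^{1/4}$. Then*
$$\min\{\gamma,(\log C)^{-3/2}\}\ \lesssim\ \mathrm{Val}_{\mathrm{bin}}(C,r,T)\ \le\ \mathrm{Val}_{\mathbb R}(C,r,T)\ \lesssim\ \gamma .$$
*The lower bound is attained with codes of length $C-1$. Both bounds on $\mathrm{Val}_{\mathbb R}$ also hold for $r=1$.*

*Proof.* See Appendices B and C. □

In particular, the value is $\Theta_\varepsilon(\gamma)$ whenever $Tr\le C^{1-\varepsilon}$. Some logarithmic cap is necessary, since for $A=H_C$ no rank-two projection retains more than $O(1/\sqrt{\log C})$.

The exponent has a simple informal explanation. Suppose one class vector has norm 1 and the others have total squared norm $F^2$. Repeating about $r$ random columns, and taking the best of $T$ trials, retains about $\sqrt{Tr}/F$ of the long vector. Concentrating instead on about $r$ random classes retains width about $F\sqrt{\log(2r)/C}$. The geometric mean of these quantities is $\gamma$, whatever $F$ is.

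Both strategies use sign matrices with few distinct columns, which do not have full span. The next lemma repairs this without adding bits.

**Lemma 3 (Completion).** *If $M_0\in\{\pm1\}^{C\times(C-1)}$ has balanced columns, there is a binary code $M$ of the same size with $\|M-M_0\|\le4$.*

*Proof.* See Appendix A.3. □

## 4 BINARY CODES HAVE A DIFFERENT EXPONENT AT RANK ONE

A real code can nearly ignore a class by giving it a short codeword. A binary code can imitate this by holding the ignored classes at a fixed sign pattern, but that pattern occupies one direction of the bottleneck. At rank one there is no direction to spare, and the cost is polynomial in $C$.

**Theorem 4.** *We have $\mathrm{Val}_{\mathrm{bin}}(C,1,1)\asymp C^{-3/8}$. The lower bound is attained with codes of length $C-1$. The upper bound holds for all random real codes whose rows have equal norms.*

*Proof.* See Appendix D. □

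For a single random code and fixed $r$, the optimal orders are therefore as follows.

| | $r=1$ | $r\ge2$ |
|---|---|---|
| Binary code | $C^{-3/8}$ | $C^{-1/4}$ |
| Real code | $C^{-1/4}$ | $C^{-1/4}$ |

In each of our hard examples, one feature coordinate alone has width $\gtrsim1$, and this is the only lower bound on $w(A)$ that we use. All the results thus remain true when the benchmark is the best rank-$r$ projection instead of the Bayes classifier.

## 5 DISCUSSION AND CONCLUSION

Equal weighting of class contrasts is not minimax under a shared bottleneck. Random uneven weighting improves the guaranteed fraction from a square root to a fourth root. Selection from a fixed pool adds only a factor of order $T^{1/4}$. Guaranteeing a constant fraction requires $T\gtrsim C/(r\log 2r)$ candidates, even with perfect selection.

These are worst-case population results with unoptimized constants, and they do not predict the gain on a particular dataset. Our codes have many nearly equal columns and are not designed for error correction. We have not determined the exact order when $\gamma>(\log C)^{-3/2}$, or the dependence on $T$ for binary codes at rank one.

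## REFERENCES

E. Allwein, R. Schapire, and Y. Singer. Reducing multiclass to binary. *JMLR*, 1:113–141, 2000.

Anonymous. Output coding in multiclass classification under shared bottlenecks. Submission to ICLR, 2027.

T. Cannings and R. Samworth. Random-projection ensemble classification. *JRSS B*, 79:959–1035, 2017.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NeurIPS*, 2012.

T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 2:263–286, 1995.

I. Evron, O. Onn, T. Weiss Orzech, H. Azeroual, and D. Soudry. The role of codeword-to-class assignments in error-correcting codes: An empirical study. *AISTATS*, 2023.

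N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

F. Joos and J. Kim. On a rainbow version of Dirac's theorem. *Bull. London Math. Soc.*, 52:498–504, 2020.

M. Loog, R. Duin, and R. Haeb-Umbach. Multiclass linear dimension reduction by weighted pairwise Fisher criteria. *IEEE TPAMI*, 23:762–766, 2001.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111, 1972.

## GUIDE TO THE APPENDIX

| Question | Where to find the argument |
|---|---|
| How are balance and full span enforced? | Appendix A |
| Which random pool attains the fourth root? | Appendix B |
| Why can no pool do better? | Appendix C |
| Where does $3/8$ come from? | Appendix D |

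## A PRELIMINARY RESULTS

### A.1 Standard tools

For a matrix $B$ with columns $b_i$, let $\bar w(B)=\mathbb E\max_i|\langle G,b_i\rangle|$, and let $\beta_1\ge\beta_2\ge\cdots$ be its sorted column norms. The first three facts below are standard (Vershynin, 2018, Chapters 2 and 7).

**(F1)** Both $w$ and $\bar w$ are subadditive and positively homogeneous. Neither increases under left multiplication by a contraction. Also $\bar w(B)\le\|B\|_F$, and $w(A)\gtrsim\max_c|a_c|$ when $A\mathbf 1=0$.

**(F2)** We have $\beta_1\lesssim\bar w(B)\lesssim\max_{k\text{ dyadic}}\beta_k\sqrt{\log2k}$.

**(F3)** (Sudakov.) If $s$ columns of $B$ are pairwise at distance at least $\delta$, then $\bar w(B)\gtrsim\delta\sqrt{\log s}$.

**(F4)** (Carbery & Wright, 2001, degree two.) If $\eta$ is uniform on $[-1,1]^k$ and $Q\succeq0$ is nonzero, then $\Pr(\eta^\top Q\eta\le t\operatorname{tr}Q)\lesssim\sqrt t$ for all $t>0$.

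**(F5)** (Joos & Kim, 2020, Theorem 1.) Let $G_1,\dots,G_C$ be graphs on the same $C\ge3$ vertices, each with minimum degree at least $C/2$. There is a Hamilton cycle whose edges can be numbered so that edge $j$ belongs to $G_j$.

**(F6)** (Wedin, 1972.) Suppose the top two singular values of $X$ differ by $g>0$, and $\|X'-X\|\le g/4$. Then the projectors onto the top left singular vectors of $X$ and $X'$ differ by $O(\|X'-X\|/g)$ in operator norm.

### A.2 Proof of Proposition 1

We may assume $r\le N/2$, since $\rho\le1$. Split $\mathbf 1^\perp$ into the span $L$ of the top $N$ eigenvectors of $MM^\top$ and the span $L'$ of the other $N-1$. The projector onto $L'$ has a diagonal entry at least $1/4$. Hence $L'$ contains a unit vector $x$ with $\|x\|_\infty\ge1/2$.

For $i=1,\dots,r$, let $v_i$ be an extreme point of $[-1,1]^C\cap L\cap\{v_1,\dots,v_{i-1}\}^\perp$. This section has dimension at least $N/2$, so at least $N/2$ coordinates of $v_i$ equal $\pm1$.

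Let $A$ have rows $x^\top$ and $2v_i^\top/|v_i|$ for $i\le r$. Then $AMM^\top A^\top$ is block diagonal, and every eigenvalue of the second block exceeds $x^\top MM^\top x$. Training keeps the last $r$ rows, whose entries are at most $4/\sqrt C$ in absolute value. Thus $w(P_MA)\lesssim\sqrt{r\log C/C}$, whereas $w(A)\gtrsim1$. □

### A.3 Proof of Lemma 3

For $j<C$, let $G_j$ be the complete bipartite graph between the positive and negative entries of the column $m_j$ of $M_0$. Let $G_C$ be the complete graph. Apply (F5) and delete edge $C$. This gives a Hamilton path whose edge $j$ joins a positive entry $p_j$ of $m_j$ to a negative entry $q_j$.

Swapping those two entries adds $t_j=2(e_{q_j}-e_{p_j})$ to $m_j$. The vectors $t_j$ form a basis of $\mathbf 1^\perp$. Taking determinants in that space, multilinearity gives
$$\sum_{s\in\{0,1\}^{C-1}}(-1)^{C-1-\sum_j s_j}\det(m_j+s_jt_j)_j=\det(t_j)_j\ne0 .$$
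Some choice of swaps therefore has rank $C-1$. The signed incidence matrix of a path has norm at most 2, so the perturbation has norm at most 4. □

### A.4 From sign patterns to codes

Draw a uniform permutation $\pi$ of the classes. Let $D\in\mathbb R^{C\times N}$ have columns $e_{\pi(i)}-e_{\pi(N+i)}$, and put $B=AD$. From now on, $b_i$ and $\beta_k$ refer to this $B$.

A *pattern* is any $\Sigma\in\{\pm1\}^{N\times(C-1)}$. Its code $M$ is a completion of $D\Sigma$ from Lemma 3, chosen by a fixed rule. For every orthogonal projector $P$,
$$AM=B\Sigma+AE,\qquad\|E\|\le4,\qquad\|B\|\le\sqrt2\|A\|,\qquad\bar w(PB)\le2w(PA).\tag{1}$$

By symmetry $\mathbb E\,DD^\top=\frac{C}{C-1}H_C$, so $A=\frac{C-1}{C}\,\mathbb E\,BD^\top$. The columns of $BD^\top$ are the vectors $\pm b_i$. Jensen's inequality gives
$$w(A)\le\mathbb E\,\bar w(B),\qquad\|A\|\le\sqrt2\,\mathbb E\|B\|,\qquad\|A\|_F\le\sqrt2\,\mathbb E\|B\|_F.\tag{2}$$
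Write $\nu=\|A\|/\sqrt C$ and $\nu_F=\|A\|_F/\sqrt C$.

To define the *flat pattern* $\Sigma_0$, take $N$ rows of a Sylvester Hadamard matrix whose order lies in $[N,C-1]$. Then repeat columns, each at most once, until there are $C-1$. This gives $NI\preceq\Sigma_0\Sigma_0^\top\preceq2(C-1)I$.

**Lemma 5.** *The code of the flat pattern satisfies $\mathbb E\,w(P_MA)\gtrsim\nu$ at every rank.*

*Proof.* By (1) and (2), $\mathbb E\|AM\|\ge(\sqrt C/2-4)\|A\|$, which is $\gtrsim\sqrt C\|A\|$ for $C\ge100$. For $C<100$ there are finitely many binary codes of length $C-1$. Each spans $\mathbf 1^\perp$, so the same order bound holds.

Now $\|M\|\lesssim\sqrt C$ and $\|P_MA\|\,\|M\|\ge\|P_MAM\|=\|AM\|$. Hence $\mathbb E\|P_MA\|\gtrsim\|A\|$. Finally, (F1) gives $w(P_MA)\gtrsim\|P_MA\|/\sqrt C$. □

## B PROOF OF THEOREM 2: THE LOWER BOUND

### B.1 What a subsampled sketch retains

A *sketch of rate $p$* is a random matrix $\Omega\in\{0,\pm1\}^{N\times m}$ with independent rows. Each row is *active* with probability $p$. Active rows are uniform in $\{\pm1\}^m$, and the other rows are zero.

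**Lemma 6.** *Fix $B$ and $1\le k\le N$. Let $F$ be the Frobenius distance from $B$ to the matrices of rank at most $m/4$, and let $\tau=F/\sqrt{kTm}$. With probability $\gtrsim1/T$, a sketch of rate $1/(kT)$ has the following property. Every orthogonal projector $P$ with $\|(I-P)B\Omega\|\le\delta\sqrt m$ satisfies*
$$\beta_k^2\lesssim\delta^2+\bar w(PB)^2+\tau\,\bar w(PB).$$

*Proof.* Order the columns of $B$ by decreasing norm. With probability at least $1-e^{-1/T}\ge1/(2T)$, one of the first $k$ rows of $\Omega$ is active. Condition on the first such index $i$, and write
$$B\Omega=b\,\epsilon^\top+Z,\qquad Z=B\Omega'.$$
Here $b=b_i$, the vector $\epsilon^\top$ is row $i$ of $\Omega$, and $\Omega'$ is $\Omega$ with that row set to zero. Then $|b|\ge\beta_k$, and $\epsilon$ is independent of $\Omega'$.

Let $B'$ be a best approximation to $B$ of rank at most $m/4$. We have $\mathbb E\|(B-B')\Omega'\|_F^2\le m^2\tau^2$, so this squared norm is at most $2m^2\tau^2$ with probability at least $1/2$. On that event, Weyl's inequality gives
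$$\sigma_{\lfloor m/2\rfloor+1}(Z)^2\le\frac{2m^2\tau^2}{m/4}=8m\tau^2 .$$
Hence there is a projector $\Pi$ on $\mathbb R^m$, determined by $Z$, with rank at least $m/2$ and $\|Z\Pi\|^2\le8m\tau^2$.

The variable $t=|\Pi\epsilon|^2$ is at most $m$ and has mean at least $m/2$. So $t\ge m/4$ with probability at least $1/3$. In that case put $e=Z\Pi\epsilon/t$, which satisfies $|e|\le6\tau$. Replacing $\epsilon$ by $-\epsilon$ preserves $t$ and negates $e$. Thus, with probability at least $1/6$, both $t\ge m/4$ and $\langle b,e\rangle\ge0$.

The vector $y=b+e=B\Omega\Pi\epsilon/t$ then satisfies $|(I-P)y|\le2\delta$. Therefore
$$|b|^2\le\langle b,y\rangle\le|Pb|\,(|b|+6\tau)+2\delta|b|.$$
It follows that $|b|^2\lesssim\delta^2+|Pb|^2+\tau|Pb|$. Finally, $|Pb|\lesssim\bar w(PB)$ by (F2). □

### B.2 The random pool

Let $m$ be the largest dyadic integer with $2m\le r$. Given $\Omega\in\{0,\pm1\}^{N\times m}$, form $\Omega^\pm$ from $\pm\Omega$ by replacing zeros with ones. Then $\Omega=(\Omega^+-\Omega^-)/2$. The *pattern of $\Omega$* repeats the $2m$ columns of $[\Omega^+,\Omega^-]$ cyclically.

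In this pattern $\Sigma$, each of the $2m$ columns is used at least $C/(8m)$ times. Averaging copies gives $\Omega=\Sigma J$ with $\|J\|^2\le4m/C$.

Since $B\Sigma$ has rank at most $r$, the Eckart–Young theorem and (1) bound $(I-P_M)AM$ by $AE$, in both the operator and Frobenius norms. The norm of $(I-P_M)B\Sigma$ is thus at most twice that of $AE$. Consequently
$$\|(I-P_M)B\Omega\|\le16\nu\sqrt m,\qquad\|(I-P_M)B\Omega\|_F\le16\nu_F\sqrt m.\tag{3}$$

For real codes at $r=1$, take $m=1$ and $\Sigma=\Omega\mathbf 1^\top$, and complete $D\Sigma$ by a real perturbation of norm at most 4. Then (1) and (3) still hold, and the rest of the proof is unchanged.

Draw one permutation $\pi$ for the whole pool. Independently, choose one of three options with equal probability.

1. **Flat.** All codes use $\Sigma_0$.
2. **Sample.** Draw a uniform $m$-subset $S\subseteq[N]$. Let $\Omega$ be a Hadamard matrix on the rows in $S$ and zero elsewhere. All codes use the pattern of $\Omega$.
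3. **Sketch.** Draw a dyadic $k\le N$ with probability $p_k\propto k^{-1/4}+(k/N)^{1/4}+1/\log C$. Use the patterns of $T$ independent sketches of rate $1/(kT)$.

The sum of the weights in option 3 is bounded. Hence $p_k$ is at least a constant times each of its three terms.

### B.3 Analysis

Let
$$W=\mathbb E\big[\max_tw(P_{M_t}A)\mid\pi\big],\qquad\overline W=W+\nu_F .$$
Fix $\pi$, and consider option 3 at scale $k$. With constant probability, one of the $T$ sketches has the property in Lemma 6. By (1) and Markov's inequality, there is an outcome in which this happens and also $\max_t\bar w(P_{M_t}B)\lesssim W/p_k$. Using (3), we obtain for every dyadic $k\le N$
$$\beta_k^2\lesssim\nu^2+\frac{W^2}{p_k^2}+\frac{WF}{p_k\sqrt{kTm}}.\tag{4}$$

**Step 1: total energy.** Multiply (4) by $k$ and sum over dyadic $k\le K$. Since $p_k\gtrsim(k/N)^{1/4}$ and $F\le\|B\|_F$, for every $K\le N$ we get
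$$\sum_{i\le K}\beta_i^2\lesssim(K/N)^{1/4}\big(N\nu^2+NW^2+\sqrt N\,W\|B\|_F\big).$$
Taking $K=N$ gives $\|B\|_F\lesssim\sqrt N(W+\nu)$. Substituting this back yields
$$\sum_{i\le K}\beta_i^2\lesssim(K/N)^{1/4}N\overline W^2.\tag{5}$$
Now average the bound on $\|B\|_F$ over $\pi$. By (2) and Lemma 5, $\nu_F\lesssim\mathbb EW+\nu\lesssim\mathbb EW$. Thus
$$\mathbb E\overline W\lesssim\mathbb EW.\tag{6}$$

**Step 2: energy outside a small subspace.** We show that
$$F^2\lesssim N\overline W^2/\log2m.\tag{7}$$
For bounded $m$ this follows from (5), so let $m$ exceed a large constant.

In option 2, let $B_S$ be the sampled columns. The Hadamard rows are orthogonal with squared norm $m$, so (3) gives $\|(I-P_M)B_S\|_F\le16\nu_F$. By (F1) and (1), $\mathbb E_S\,\bar w(B_S)\lesssim\overline W$.

Put $s=\lfloor\sqrt m\rfloor$ and $\delta=L_0\overline W/\sqrt{\log m}$, where $L_0$ is a large absolute constant. We claim that some set of at most $s$ columns of $B$ is within distance $\delta$ of all but at most $Nm^{-1/4}$ columns.

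Suppose not. Reveal $S$ one element at a time, and keep a column if it is farther than $\delta$ from all those already kept. Every revealed column is within $\delta$ of a kept one. Hence, until $s$ columns have been kept, each draw is kept with conditional probability at least $m^{-1/4}$. Comparison with a $\mathrm{Binomial}(m,m^{-1/4})$ variable shows that $s$ columns are kept with probability at least $1/2$. By (F3), $\mathbb E_S\,\bar w(B_S)\gtrsim L_0\overline W$. This is a contradiction for large $L_0$, which proves the claim.

Project $B$ onto the span of the set in the claim, which has dimension at most $s\le m/4$. Applying (5) to the exceptional columns gives
$$F^2\lesssim N\delta^2+m^{-1/16}N\overline W^2,$$
and (7) follows.

**Step 3: width.** The choice of $p_k$ ensures that $\log(2k)/p_k^2\lesssim\log^3C$ and $\log(2k)/(p_k\sqrt k)\lesssim1$. Combining (F2), (4) and (7), and using $m\asymp r$, we obtain
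$$\bar w(B)^2\lesssim\overline W^2\big(\log^3C+\gamma^{-2}\big).$$
Take square roots and average over $\pi$. By (2) and (6),
$$w(A)\lesssim\big((\log C)^{3/2}+\gamma^{-1}\big)\,\mathbb EW .$$
This is the required lower bound. □

## C PROOF OF THEOREM 2: THE UPPER BOUND

By averaging, it suffices to give one distribution of signals on which every fixed pool has expected value $O(\gamma)$. We may assume $\gamma\le1/2$. Then $r\le C-2$, and $\theta:=\gamma/\sqrt{\log2r}\le1$.

### C.1 One long class vector in a hashed background

Let $h=3r$, and let $\Psi\in\mathbb R^{h\times C}$ have independent columns. Each column is zero with probability $1/2$. Otherwise it equals $\theta\eta e_i$, with $i$ uniform in $[h]$ and $\eta$ independently uniform in $[-1,1]$.

Draw three independent copies $\Psi_1,\Psi_2,\Psi_3$ and a uniform class $j$. Condition on column $j$ being zero in all three copies, an event of probability $1/8$. Let $A$ stack the blocks
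$$e_j^\top,\quad\Psi_1,\quad\Psi_2,\quad\Psi_3,\quad(\theta/C)I_C .$$
Let $e_0$ denote the first feature coordinate, which by itself gives $w(A)\ge1/\sqrt{2\pi}$. The columns of each $\Psi_l$ lie in the $\ell_1^h$ ball of radius $\theta$. Hence (F1) and (F2) give, for every projector $P$,
$$w(PA)\lesssim|Pe_0|+\theta\sqrt{\log2r}=|Pe_0|+\gamma .$$
We prove below that every real code satisfies
$$\mathbb E|P_Me_0|^2\lesssim r/(C\theta^2).\tag{8}$$
Summing (8) over the pool gives $\mathbb E\max_t|P_{M_t}e_0|\lesssim\sqrt{Tr/C}/\theta=\gamma$, which proves the theorem.

### C.2 Proof of (8)

Let $x_c^\top$ be row $c$ of $M$. For $\Gamma\succeq0$ with $r$th largest eigenvalue $\lambda_r(\Gamma)>0$, put
$$Q(\Gamma)=(\Gamma+\lambda_r(\Gamma)I)^{-1}.$$
This map reverses the semidefinite order. For $X=AM$, the singular value decomposition gives $P_M\preceq2XQ(X^\top X)X^\top$. Therefore
$$|P_Me_0|^2\le2\min\{1,\;x_j^\top Q(X^\top X)x_j\}.$$

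For one unconditioned copy $\Psi$, define
$$\Gamma=M^\top\big(\Psi^\top\Psi+(\theta/C)^2I\big)M,\qquad Z=\sum_{c:\,\Psi e_c=0}\min\{1,\;x_c^\top Q(\Gamma)x_c\}.$$
The matrix $X^\top X$ dominates the $\Gamma$ of each copy. Averaging over $j$ and accounting for the conditioning, we get
$$\mathbb E|P_Me_0|^2\le\frac{16}{C}\,\mathbb E\min\{Z_1,Z_2,Z_3\},$$
where the $Z_l$ are independent copies of $Z$. It is enough to show
$$\Pr(Z\ge th/\theta^2)\lesssim t^{-1/2}\qquad(t\ge1),\tag{9}$$
because the minimum of three copies then has the integrable tail $O(t^{-3/2})$.

Let $\xi_i^\top$ be row $i$ of $\Psi M$. Put $\Gamma_i=\Gamma-\xi_i\xi_i^\top$ and $q_i=\xi_i^\top Q(\Gamma_i)\xi_i$.

**At least $h/9$ rows always have $q_i\le3$.** Let $\mu=\lambda_{r+1}(\Gamma)$, which is positive because $\Gamma$ has rank $C-1$. Put $\ell_i=\xi_i^\top(\Gamma+\mu I)^{-1}\xi_i$. The matrix
$$(\Gamma+\mu I)^{-1/2}\Big(\sum_i\xi_i\xi_i^\top\Big)(\Gamma+\mu I)^{-1/2}$$
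has rank at most $h$ and is dominated by $\Gamma(\Gamma+\mu I)^{-1}$. Its first $r$ eigenvalues are thus at most 1, and the others are at most $1/2$. Taking the trace gives $\sum_i\ell_i\le2h/3$, so at least $h/9$ rows have $\ell_i\le3/4$.

Interlacing gives $\lambda_r(\Gamma_i)\ge\mu$. By the Sherman–Morrison formula, these rows satisfy
$$q_i\le\xi_i^\top(\Gamma_i+\mu I)^{-1}\xi_i=\frac{\ell_i}{1-\ell_i}\le3 .$$

**A given row rarely has $q_i\le3$ while $Z$ is large.** Condition on all rows of $\Psi$ except row $i$, and let $\mathcal J$ be the set of columns on which they vanish. Each $c\in\mathcal J$ belongs to the support of row $i$ independently, with probability $1/(h+1)$.

Put $y_c=\min\{1,x_c^\top Q(\Gamma_i)x_c\}$, which is fixed by the conditioning. Since $\Gamma_i\preceq\Gamma$, we have $Z\le\sum_{c\in\mathcal J}y_c$. We need only consider the case where this sum is at least $th/\theta^2$.

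The sum of $y_c$ over the support of row $i$ then has mean at least $t/(2\theta^2)$ and variance at most its mean. By Chebyshev's inequality, it is at least $t/(4\theta^2)$ except with probability at most $8/t$. Given such a support, $q_i$ is a positive semidefinite quadratic form in the uniform amplitudes, with trace at least $t/4$. By (F4),
$$\Pr(Z\ge th/\theta^2,\ q_i\le3)\lesssim t^{-1/2}.$$

Sum this bound over $i$ and use the first observation. We get $(h/9)\Pr(Z\ge th/\theta^2)\lesssim ht^{-1/2}$, which is (9). □

## D PROOF OF THEOREM 4

### D.1 The effect of changing one sign

**Lemma 7.** *Let $\Gamma\succeq0$ and $z\ne0$, and suppose that $\|\Gamma\|^{1/2}$ and $|b|$ are at most $|z|/10$. Let $u_\pm$ be top unit eigenvectors of $\Gamma+y_\pm y_\pm^\top$, where $y_\pm=z\pm b$. Then*
$$\alpha:=\max_\pm|\langle b,u_\pm\rangle|\gtrsim|b|^2/|z| .$$

*Proof.* Rescale so that $|z|=1$. The top eigenvalues satisfy $\mu_\pm\ge0.81$, so the matrices $R_\pm=(I-\Gamma/\mu_\pm)^{-1}$ lie between $I$ and $2I$. The eigenvector equation shows that $u_\pm$ is parallel to $R_\pm y_\pm$. Hence $|\langle b,R_\pm y_\pm\rangle|\lesssim\alpha$.

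Testing each eigenvector in the other matrix gives $|\mu_+-\mu_-|\le4\alpha$, and therefore $\|R_+-R_-\|\lesssim\alpha$. It follows that
$$2|b|^2\le2\langle b,R_+b\rangle=\langle b,R_+y_+\rangle-\langle b,R_-y_-\rangle-\langle b,(R_+-R_-)y_-\rangle\lesssim\alpha .\qquad\square$$

### D.2 The lower bound

**The random code.** We use the construction of Appendix A.4. Put $n=C-1$, and let $k_1$ be the largest dyadic integer at most $\sqrt N$.

With probability $1/2$, use the flat pattern. Otherwise draw a dyadic $k\le N$ with probability
$$p_k\propto k^{-1/4}+1/\log C+\mathbf 1\{k=k_1\},$$
and draw a one-column sketch $\xi$ of rate $1/k$. Row $i$ of $\Sigma$ is $\xi_i\mathbf 1^\top$ if $i$ is active, and is row $i$ of $\Sigma_0$ otherwise.

In this appendix, let
$$W=\mathbb E[w(P_MA)\mid\pi],\qquad\overline W=W+\nu,\qquad F=\|B\|_F .$$
Lemma 5 gives $\mathbb E\overline W\lesssim\mathbb EW$. By definition, $\|A\|\le\sqrt C\,\overline W$.

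Fix $\pi$ and a large absolute constant $L_1$. Call a dyadic $k\le N$ *usable* if $k=1$ or $F^2\ge L_1k\|A\|^2$. We claim that every usable $k$ satisfies
$$\beta_k^2\lesssim\frac{\overline WF}{p_k\sqrt k}.\tag{10}$$

**The case $k=1$.** Here $\Sigma=\xi\mathbf 1^\top$ has rank one, so (3) holds with $m=1$ and $\Omega=\xi$. As in (4), Lemma 6 gives $\beta_1^2\lesssim\overline W^2+\overline WF$. Since $\beta_1\le F$, this implies (10).

**The case $k>1$.** Put $q=\mathbf 1/\sqrt n$ and write
$$X:=B\Sigma/\sqrt n=(B\xi)q^\top+\Delta .$$
The matrix $\Delta$ depends only on the active set, and $\|\Delta\|\le2\|A\|$. We have $XX^\top=\Gamma+yy^\top$, where $\Gamma=\Delta(I-qq^\top)\Delta^\top$ and $y=B\xi+\Delta q$.

Order the columns of $B$ by decreasing norm. With probability at least $1/2$, one of the first $k$ indices is active. Condition on the first such index $i$. Then
$$y=z+\xi_ib_i,\qquad z=z'+\Delta q,\qquad z'=\sum_{l>i}\xi_lb_l .$$
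Every column satisfies $|b_l|^2\le2\|A\|^2$. Hence $V=\mathbb E|z'|^2$ obeys
$$F^2/k-2\|A\|^2\le V\le F^2/k,\qquad\mathbb E|z'|^4\le3V^2+2\|A\|^2V\le4V^2 .$$
The Paley–Zygmund and Markov inequalities give $V/2\le|z'|^2\le32V$ with probability at least $1/32$. For large $L_1$, this event implies
$$100\|A\|\le|z|\lesssim F/\sqrt k .$$

The sign $\xi_i$ is independent of $z'$ and $\Delta$. By Lemma 7, for at least one of its two values, the top left singular vector $u$ of $X$ satisfies $|\langle b_i,u\rangle|\gtrsim\beta_k^2\sqrt k/F$.

The singular gap of $X$ is at least $0.8|z|$, and (1) gives $\|AM/\sqrt n-X\|\le4\|A\|/\sqrt n$. By (F6), $\|P_M-uu^\top\|\lesssim\nu/|z|$. Since $|b_i|\le|z|$, with constant probability we have
$$\beta_k^2\sqrt k/F\lesssim|P_Mb_i|+\nu\lesssim w(P_MA)+\nu .$$
Taking expectations proves (10).

**Bounding the energy.** If $k_1$ is not usable, then $F^2\lesssim k_1\|A\|^2\le C^{3/2}\overline W^2$. If it is usable, then (10) at the scales $1$ and $k_1$ gives
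$$F^2\le k_1\beta_1^2+N\beta_{k_1}^2\lesssim\big(k_1+N/\sqrt{k_1}\big)\overline WF .$$
In both cases $F\lesssim C^{3/4}\overline W$.

**Bounding the width.** For usable $k$, (10) and $p_k\gtrsim k^{-1/4}$ give
$$\beta_k^2\log2k\lesssim\overline WF\lesssim C^{3/4}\overline W^2 .$$
If $k$ is not usable, let $k_*<k$ be the largest usable scale. Then $2k_*$ is not usable, so $F/\sqrt{k_*}\lesssim\|A\|$. Applying (10) at $k_*$ gives
$$\beta_k^2\log2k\le\beta_{k_*}^2\log C\lesssim\overline W^2\sqrt C\log^2C\lesssim C^{3/4}\overline W^2 .$$
By (F2), $\bar w(B)\lesssim C^{3/8}\overline W$. Averaging over $\pi$ and using (2) gives $w(A)\lesssim C^{3/8}\,\mathbb EW$. □

### D.3 The upper bound

**The random signal.** Put $\theta=C^{-1/8}$ and $\sigma=C^{-3/8}$. Independently draw a uniform class $j$ and four vectors $\eta_l$ uniform on $[-1,1]^C$. Let $A$ stack
$$e_j^\top,\quad\theta I_C,\quad\sigma\eta_1^\top,\ \dots,\ \sigma\eta_4^\top .$$
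The first row gives $w(A)\gtrsim1$. It suffices to prove $\mathbb E\,w(P_MA)\lesssim C^{-3/8}$ for each fixed code whose rows $x_c^\top$ are unit vectors.

Let $\Gamma=M^\top M$, which has trace $C$, and let $\kappa=\|\Gamma\|$. Let $\Xi$ have the four columns $\xi_l=\sigma M^\top\eta_l$. Then
$$(AM)^\top AM=\theta^2\Gamma+\Xi\Xi^\top+x_jx_j^\top .$$
Let $z$ be its top eigenvalue. The selected direction is $u=AMv/\sqrt z$ for a top unit eigenvector $v$. Write $\alpha=|\langle x_j,v\rangle|\le1$. Adding the contributions of the three blocks of $A$ gives
$$w(P_MA)\le\max_c|\langle u,a_c\rangle|\le\frac{\alpha+\theta^2}{\sqrt z}+2\sigma.\tag{11}$$

**The background spectrum.** Let $z_0\le z$ be the top eigenvalue of $\theta^2\Gamma+\Xi\Xi^\top$. Almost surely $\xi_1$ is not orthogonal to a fixed top eigenvector of $\Gamma$, so $g:=z_0-\theta^2\kappa>0$. The function
$$\phi(s)=\sigma^2\operatorname{tr}\big[\Gamma(sI-\theta^2\Gamma)^{-1}\big]$$
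decreases from $\infty$ to $0$ on $(\theta^2\kappa,\infty)$. Put $\zeta=\phi(z_0)$.

If $\zeta\ge t$, then $z_0\le s_t:=\phi^{-1}(t)$. This forces $\xi_l^\top(s_tI-\theta^2\Gamma)^{-1}\xi_l\le1$ for all four $l$. These are independent quadratic forms in the $\eta_l$, each with trace $t$. By (F4), $\Pr(\zeta\ge t)\lesssim t^{-2}$, and hence $\mathbb E\,\zeta^{3/2}\lesssim1$.

Since $\sigma^2C=C^{1/4}$, the definitions also give
$$z_0\ge\max\{\theta^2\kappa,\ C^{1/4}/\zeta\},\qquad g\ge\sigma^2\kappa/\zeta.\tag{12}$$

**The effect of class $j$.** Put $\Lambda=z_0I-\theta^2\Gamma$, so that $\Lambda\succeq gI$ and $\Lambda\succeq\Xi\Xi^\top$. Decompose $v=v_1+v_2$, with $v_1\in\operatorname{range}(\Lambda^{-1}\Xi)$ and $\Xi^\top v_2=0$. The two components are $\Lambda$-orthogonal. Therefore
$$v_2^\top\Lambda v_2\le v^\top(\Lambda-\Xi\Xi^\top)v=z_0-z+\alpha^2\le\alpha^2 .$$
In particular, $|v_1|\le1+\alpha/\sqrt g$.

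Let $f_j$ be the length of the orthogonal projection of $x_j$ onto $\operatorname{range}(\Lambda^{-1}\Xi)$, and let $q_j=x_j^\top\Lambda^{-1}x_j$. Applying Cauchy–Schwarz to each component of $v$ gives
$$\alpha\le f_j+\big(f_j/\sqrt g+\sqrt{q_j}\big)\alpha .$$
Thus $\alpha\le2f_j$ unless the bracket exceeds $1/2$.

Condition on $\Xi$ and average over $j$. By (12),
$$\mathbb E_jf_j^2\le4\kappa/C,\qquad\mathbb E_jf_j^2/g\le4\zeta C^{-1/4},\qquad\mathbb E_jq_j=\zeta C^{-1/4}.$$
By Markov's inequality, the bracket exceeds $1/2$ with probability $O(\zeta C^{-1/4})$. On that event we use $\alpha\le1$. Substituting into (11) and using both lower bounds on $z_0$ in (12), we obtain
$$\mathbb E_j\,w(P_MA)\lesssim\frac1{\theta\sqrt C}+\big(\zeta C^{-1/4}\big)^{3/2}+\theta^2\big(\zeta C^{-1/4}\big)^{1/2}+\sigma=C^{-3/8}\big(2+\zeta^{3/2}+\zeta^{1/2}\big).$$
Since $\mathbb E\,\zeta^{3/2}\lesssim1$, averaging over $\Xi$ completes the proof. □
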